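\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\op}{\mathrm{op}}

\title{Growing Lag Windows and the Limits of Normal Approximation in\\Autocorrelation-Based Timescale Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A single exponential fitted to $K$ sample autocorrelations estimates a projection parameter. Sim derived its full-curvature normal limit for a fixed process and fixed $K$, and left open the software default $K=\lfloor T/100\rfloor$. We extend the limit to lag windows growing at any rate, with minimization over all of $[-1,1]$, and show that uniqueness and positive curvature are automatic for nonnegative decreasing autocorrelations. Our main result determines the accuracy of this limit. Over all Gaussian superpositions of white noise and positively correlated AR(1) components with timescales at most $\tau$, the worst-case Kolmogorov error has order
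\[
 \min\left\{1,\ \sqrt{\frac{\tau}{T}}\,
 \min\left(\frac{K^2}{\log(eK)},\ \tau^{2/3}+\frac{\tau\log^2(eK)}K\right)\right\}.
\]
The upper bound holds for all $T>K\geq1$ and $\tau\geq1$, and the matching lower bound holds once $K$ and $\tau$ exceed an absolute constant. For the default window, normal approximation is therefore uniformly valid if and only if $\tau=o(T^{3/7})$. Beyond this threshold no estimator of the projected timescale is uniformly consistent in relative error. The obstruction is a slow component carrying about one quarter of the variance. A bandwidth-free variance estimate calibrates Wald intervals throughout the normal range, and the associated score set has asymptotically exact coverage for every $K$ whenever $\tau=o(T)$.
\end{abstract}

\section{Introduction}
A common summary of temporal dependence is the decay constant of the exponential closest to the sample autocorrelation function (ACF). Neural recordings often contain several timescales together with observation noise \cite{Zeraati}. The fitted constant then estimates a projection, and its sampling behavior depends on the sample length $T$, the number of fitted lags $K$, and the persistence of the process.

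Sim \cite[Theorem~2.2]{Sim}, examining the estimator of Riegner et al.\ \cite{Riegner}, proves a normal limit whose variance involves the full curvature of the criterion. That theorem keeps $K$ and the process fixed, restricts the parameter to a compact subset of $(-1,1)$, and assumes a unique minimizer with positive curvature. The same paper leaves two matters unresolved: the default choice $K=\lfloor T/100\rfloor$, and uniqueness in its autoregressive-plus-noise family.

Limit theory is available for growing collections of sample autocovariances \cite{XiaoWu} and for integrated periodograms, uniformly over weight functions \cite{Bardet}. Ben Hariz, Bui, and Esstafa \cite{BenHariz} give Wasserstein rates for a Gaussian integrated periodogram. These results concern a fixed process. Giraitis and Phillips \cite{GP06,GP12} allow persistence to increase with $T$; in particular, least squares in a stationary AR(1) model stays asymptotically normal as long as the timescale is $o(T)$. A misspecified nonlinear projection has a further difficulty, because its curvature can degenerate as the timescale and the window grow. We know of no earlier result that quantifies this effect for the ACF fit.

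Theorem~\ref{thm:growing} contains the fixed-lag theorem and extends it to growing windows, without Gaussianity. Proposition~\ref{prop:unique} settles uniqueness for monotone ACFs. Our main result, Theorem~\ref{thm:main}, replaces the pointwise limit by matching finite-sample bounds over Gaussian multi-exponential processes. Proposition~\ref{prop:minimax} shows that the resulting threshold $T^{3/7}$ constrains every estimator, and Theorem~\ref{thm:coverage} gives feasible inference.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. Outside Theorem~\ref{thm:growing}, these constants and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are absolute.

\section{Growing-lag autocorrelation projection}
For a stationary process $(X_t)$, put $Y_t=X_t-\E X_t$, $\gamma_k=\E(Y_tY_{t-k})$, and $\rho_k=\gamma_k/\gamma_0$. The sample versions are
\[
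 \widehat\gamma_k=\frac1T\sum_{t=k+1}^T(X_t-\bar X_T)(X_{t-k}-\bar X_T),
 \qquad \widehat\rho_k=\widehat\gamma_k/\widehat\gamma_0 .
\]
Up to an additive constant, the criterion $\sum_{k\leq K}(\rho_k-p^k)^2$ equals
\[
 S_K(p)=\sum_{k=1}^K(p^{2k}-2\rho_kp^k),
 \qquad\text{with score}\qquad
 G_K(p)=\sum_{k=1}^Kkp^{k-1}(\rho_k-p^k)=-\tfrac12S_K'(p).
\]
For $|p|<1$ these expressions also make sense when $K=\infty$. Replacing $\rho$ by $\widehat\rho$ gives $\widehat S_K$ and $\widehat G_K$. Let $p^\star$ minimize $S_K$ over a closed interval $\mathcal P\subseteq[-1,1]$, with $\pm1$ omitted if $K=\infty$. As in \cite{Sim}, write
\[
 b_k=k(p^\star)^{k-1},\quad A=\tfrac12S_K''(p^\star),\quad q=\sum_{k=1}^Kb_k^2,\quad
 u_t=\frac1{\gamma_0}\sum_{k=1}^Kb_k\{Y_tY_{t-k}-(p^\star)^kY_t^2\},
\]
and $\Omega=\lim_TT^{-1}\Var(\sum_{t\leq T}u_t)$. The estimator $\widehat p$ is any measurable minimizer of the sample criterion over $\mathcal P$. The sample curvatures at $\widehat p$ are $\widehat A$ and $\widehat q$.

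\subsection{The first-order limit}
In this subsection the estimator uses $K_T$ lags, where $1\leq K_T<T$ and $K_T\to K\in\mathbb N\cup\{\infty\}$.

\begin{assumption}[Growing-lag regularity]\label{ass:growing}
The process is strictly stationary and ergodic, with $\E Y_0^4<\infty$, $\gamma_0>0$, and $\bar Y_T=o_p(T^{-1/4})$. For each finite $m\leq K$, the vector $(Y_tY_{t-k})_{0\leq k\leq m}$ has absolutely summable autocovariances and obeys the central limit theorem with its long-run covariance matrix. The minimizer $p^\star$ of $S_K$ is unique and interior, and $A>0$. If $K=\infty$, then also $\rho_k\to0$ and, for some $r\in(|p^\star|,1)$,
\[
 \sum_{k\geq0}M_kr^k<\infty,\qquad
 M_k^2=\sup_T\frac1T\Var\Big(\sum_{t=1}^TY_tY_{t-k}\Big).
\]
\end{assumption}
For finite $K$ this follows from the assumption of \cite{Sim}. The sequence $M_k$ is bounded if $\sum\gamma_k^2<\infty$ and the fourth-order cumulants are absolutely summable.

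\begin{theorem}[Normal limit for an arbitrary lag window]\label{thm:growing}
Under Assumption~\ref{ass:growing}, $S_{K_T}$ has a unique minimizer $p_T^\star$ for large $T$, and
\[
 \sqrt T(\widehat p-p_T^\star)=\frac1{A\sqrt T}\sum_{t=1}^Tu_t+o_p(1)
 \xrightarrow{d}N(0,\Omega/A^2).
\]
Furthermore, $(\widehat p,\widehat A,\widehat q)\to_p(p^\star,A,q)$. If $K_T/\log T\to\infty$, as for $K_T=\lfloor T/100\rfloor$, then $p_T^\star$ may be replaced by $p^\star$.
\end{theorem}
\begin{proof}
Almost surely, $\widehat\rho_k\to\rho_k$ for each $k$. Since $|\widehat\rho_k|\leq1$, both $\widehat S_{K_T}$ and $S_{K_T}$ converge to $S_K$, with all derivatives, locally uniformly on $(-1,1)$. For finite $K$ the convergence is uniform on $[-1,1]$.

For $K=\infty$ we must exclude minimizers near $\pm1$. The $\widehat\rho_k$ are Fourier coefficients of a probability measure $\widehat\Pi$ on the circle, the normalized periodogram. It converges weakly to the normalized spectral measure, which has no atoms because $\rho_k\to0$. Hence there is $\varepsilon>0$ for which $\widehat\Pi\{|\sin\omega|\leq\varepsilon\}\leq1/12$ eventually. Off this set, $|\sum_{k\leq K_T}p^ke^{ik\omega}|\leq2/\varepsilon$. On it we use
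\begin{equation}\label{eq:geom}
 \sum_{k=1}^m|p|^k\leq(1+|p|^{-1})\sum_{k=1}^mp^{2k}.
\end{equation}
For $|p|\geq1/2$ this gives $\widehat S_{K_T}(p)\geq\frac12\sum_{k\leq K_T}p^{2k}-4/\varepsilon$. For large $T$, the right side exceeds $S_K(p^\star)+1$ on fixed neighborhoods of $\pm1$. The population criterion is handled identically. Thus all sample and population minimizers tend to $p^\star$. Uniqueness of $p_T^\star$ follows from $A>0$, and the curvature limits follow from local uniform convergence.

Put $b_{k,T}=k(p_T^\star)^{k-1}\mathbf 1\{k\leq K_T\}$, so that $|b_{k,T}|\leq Cr^k$ for large $T$ when $K=\infty$. The two first-order conditions and the mean value theorem give
\[
 \{A+o_p(1)\}(\widehat p-p_T^\star)
 =\widehat\gamma_0^{-1}\sum_kb_{k,T}(\widehat\gamma_k-\rho_k\widehat\gamma_0).
\]
Expanding the centered products,
\[
 T\widehat\gamma_k-\sum_{t=1}^TY_tY_{t-k}
 =-\sum_{t=1}^kY_tY_{t-k}-(T+k)\bar Y_T^2
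 +\bar Y_T\Big(\sum_{t=1}^kY_t+\sum_{t=T-k+1}^TY_t\Big).
\]
Each sum on the right has $L^1$ norm $O(k)$. After geometric weighting, the total contribution of the right side is $o_p(\sqrt T)$.

The variables $T^{-1/2}\sum_t(Y_tY_{t-k}-\rho_kY_t^2)$ have $L^2$ norm at most $M_k+M_0$. By dominated convergence, $b_{k,T}$ can be replaced by $b_k$. The identity $G_K(p^\star)=0$ then yields the stated expansion. The same bound makes the lags beyond $m$ negligible in $L^2$ as $m\to\infty$, uniformly in $T$. The finite-dimensional limits therefore give the existence of $\Omega$ and asymptotic normality. Finally, $G_{K_T}(p^\star)=O(r^{K_T})$ when $K=\infty$, so $p_T^\star-p^\star=O(r^{K_T})$.
\end{proof}

\subsection{Regularity under monotone autocorrelation}
From now on $\mathcal P=[-1,1]$. Define
\[
 N(p)=\sum_{k=1}^Kkp^{k-1},\qquad w_k(p)=\frac{kp^{k-1}}{N(p)},\qquad
 h(p)=\sum_{k=1}^Kw_k(p)p^k .
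\]

\begin{proposition}[Uniqueness and positive curvature]\label{prop:unique}
Suppose $1>\rho_1\geq\rho_2\geq\cdots\geq0$, with $\rho_k\to0$ if $K=\infty$. Then $p^\star$ is unique, lies in $[0,1)$, and satisfies
$A\geq N(p^\star)(1-p^\star)/(1+p^\star)^3>0$.
\end{proposition}
\begin{proof}
Let $K<\infty$ and $p=e^{-\theta}$. Summing the series gives
\begin{equation}\label{eq:n}
 n(\theta):=\sum_{k=1}^Kke^{-k\theta}=\frac{F(\theta)}{4\sinh^2(\theta/2)},\qquad
 h=\frac{n(2\theta)}{n(\theta)}=\frac p{(1+p)^2}\,\frac{F(2\theta)}{F(\theta)},
\end{equation}
where $F(0)=0$ and $F'(\theta)=K(K+1)e^{-K\theta}(1-e^{-\theta})$. Thus $F$ is the distribution function of a sum of independent exponential variables with rates $K$ and $K+1$. For $\psi(\theta)=\theta F'(\theta)/F(\theta)$,
\[
 \frac1{\psi(\theta)}=\int_0^1e^{K\theta(1-t)}R_t(\theta)\,dt,\qquad
 R_t(\theta)=\frac{1-e^{-t\theta}}{1-e^{-\theta}}\in[t,1].
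\]
The function $z/(e^z-1)$ decreases from $1$ and is at least $1-z/2$, so $0\leq(\log R_t)'\leq1/2$. By Chebyshev's association inequality, the mean of $1-t$ under the density proportional to the integrand is at least $\int(1-t)R_t\,dt/\int R_t\,dt\geq1/6$. Therefore
\begin{equation}\label{eq:psi}
 K/6\leq-\psi'/\psi\leq3K/2,\qquad \psi(\theta)\geq e^{-K\theta}.
\end{equation}
In particular $\psi(2\theta)\leq\psi(\theta)$, so the ratio $F(2\theta)/F(\theta)\geq1$ increases with $p$. It follows that
\begin{equation}\label{eq:h}
 h(p)\geq\frac p{(1+p)^2},\qquad h'(p)\geq\frac{1-p}{(1+p)^3}\qquad(0\leq p<1).
\end{equation}
Both relations are equalities for $K=\infty$.

Now $S_K'=2N(h-\sum w_k\rho_k)$. The derivative of $\sum w_k\rho_k$ is $p^{-1}$ times the covariance of $k$ and $\rho_k$ under $w$, which is nonpositive. The factor $h-\sum w_k\rho_k$ thus has derivative at least $h'$. It equals $-\rho_1$ at zero and has a positive limit at one. This proves the assertions on $[0,1]$. Negative parameters are excluded by the alternating-series bound
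\begin{equation}\label{eq:negative}
 S_K(-t)\geq\sum_{k=1}^Kt^{2k}>0=S_K(0)\qquad(0<t\leq1).
\end{equation}
\end{proof}

\section{Uniform normal approximation and critical mixtures}
For $\tau\geq1$, let $\M_\tau$ consist of the stationary Gaussian processes, with arbitrary mean and positive variance, for which
\[
 \rho_k=\int a^{|k|}\,d\mu(a),\qquad
 \mu\text{ a probability measure on }[0,e^{-1/\tau}].
\]
An atom at zero is white noise, and every other component has timescale $-1/\log a\leq\tau$. The number of components is unrestricted. All four simulation models of \cite{Sim} have this form, and such moment sequences also arise from reversible Markov chains \cite{BergSong}.

\subsection{The sharp approximation error}
Define the worst-case error
\[
 \Delta(T,K,\tau)=\sup_{X\in\M_\tau}\ \sup_{z\in\mathbb R}
 \left|\Prob\left\{\frac{A\sqrt T(\widehat p-p^\star)}{\sqrt\Omega}\leq z\right\}-\Phi(z)\right|,
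\]
where the estimator and the population quantities all use $K$ lags. Put
\begin{equation}\label{eq:rate}
 \lambda=\log(eK),\qquad
 B=\min\left\{\frac{K^2}\lambda,\ \tau^{2/3}+\frac{\tau\lambda^2}K\right\}\geq1,\qquad
 \eta=B\sqrt{\frac\tau T}.
\end{equation}

\begin{theorem}[Sharp Berry--Esseen bound for ACF projection]\label{thm:main}
There are absolute constants $c,C,C_0>0$ such that, for all $T>K\geq1$ and $\tau\geq1$,
\[
 \Delta(T,K,\tau)\leq C\min(1,\eta).
\]
If $K\geq C_0$ and $\tau\geq C_0$, then also $\Delta(T,K,\tau)\geq c\min(1,\eta)$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:weights} writes the estimating equation as $\widehat J(p)=1$, in a normalization with noise of order at most $\sqrt{\tau/T}$. Lemma~\ref{lem:slope} shows that the population function $J$ is nearly linear while its value changes by a small multiple of $1/B$. By Lemma~\ref{lem:root}, the event $\{\widehat p\leq p\}$ is determined by the sign of one Gaussian quadratic form, outside an event of probability $O(\eta^2)$. Lemma~\ref{lem:score} gives the normal approximation to that form. Appendix~\ref{app:upper} deduces the upper bound, and Appendix~\ref{app:lower} attains it with one AR(1) component plus white noise.
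\end{proof}

Reading the distribution of an estimator from the sign of its estimating function is a classical device \cite{Huber}. Here the sample function need not be monotone, and the work lies in controlling its roots and slope uniformly in $K$ and $\mu$.

\begin{corollary}[Persistence thresholds]\label{cor:threshold}
Let $\tau=\tau_T\geq1$.
\begin{enumerate}
\item[(i)] For fixed $K$, $\Delta\to0$ whenever $\tau=o(T)$.
\item[(ii)] For $K=\lfloor T/100\rfloor$ or $K=T-1$, $\Delta\to0$ if and only if $\tau=o(T^{3/7})$.
\item[(iii)] $\max_{K<T}\Delta\to0$ if and only if $\tau=o\{T^{3/7}(\log T)^{-6/7}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\Delta$ is nondecreasing in $\tau$, we may take $\tau\leq T$. In (i), $B$ is bounded. In (ii), $B\asymp\tau^{2/3}$. In (iii), $\max_KB\asymp\tau^{2/3}\log(e\tau)$, and this order is attained at $K\asymp\tau^{1/3}\log(e\tau)$.
\end{proof}

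\subsection{The one-quarter mixture}
An informal calculation explains the exponent. Take $\rho_k=\beta e^{-k/\tau}$ for $k\geq1$, and $K=\infty$. By \eqref{eq:n}, the target $p^\star=e^{-\theta}$ solves $\sinh\{(\theta+1/\tau)/2\}=\sqrt\beta\sinh\theta$. For $1/\tau\ll\theta\ll1$ this reads
\[
 \log(4\beta)\approx\frac2{\tau\theta}-\frac{\theta^2}4 .
\]
At $\beta=1/4$ the projected timescale is about $\tau^{1/3}/2$. Changing $\beta$ by order $\tau^{-2/3}$ changes it by a constant factor. The data determine $\beta$ only to order $\sqrt{\tau/T}$, and these two scales meet at $\tau\asymp T^{3/7}$.

The next result makes this precise for arbitrary estimators. We use $y(p)=-\log(1-p)$. For $0<p<1$, the quantity $e^{y(p)}$ is within one of the timescale $-1/\log p$. Errors in $y$ therefore measure relative errors in a long timescale.

\begin{proposition}[A lower bound for every estimator]\label{prop:minimax}
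If $\tau\geq C_0$ and $\tau^{1/3}\lambda^2<K<T$, then every estimator $\widetilde y$ based on $X_1,\ldots,X_T$ satisfies
\[
 \sup_{X\in\M_\tau}\Prob\Big\{|\widetilde y-y(p^\star)|\geq c\min\big(1,\tau^{7/6}/\sqrt T\big)\Big\}\geq\frac14 .
\]
In the same range, $y(\widehat p)-y(p^\star)=O_p(\tau^{7/6}/\sqrt T)$ uniformly over $\M_\tau$ whenever this rate tends to zero.
\end{proposition}
The proof is in Appendix~\ref{app:minimax}. For the default window, the exponential fit is thus minimax rate-optimal below the threshold, and no method is uniformly consistent at or above it.

\section{Bandwidth-free studentization and Wald coverage}
A Bartlett estimate with fixed bandwidth generally does not converge to $\Omega$ \cite[Proposition~4.1]{Sim}. For Gaussian data the bandwidth can be avoided by averaging squared periodogram ordinates, an idea used for fixed spectra by Keenan \cite{Keenan} and Chiu \cite{Chiu}. With $\omega_j=2\pi j/T$ and $I_j=T^{-1}|\sum_{t=1}^TX_te^{-it\omega_j}|^2$, set
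\[
 \widehat\Omega(p)=\frac1{T\widehat\gamma_0^2}\sum_{j=1}^{T-1}
 \Big\{\sum_{k=1}^Kkp^{k-1}(\cos k\omega_j-p^k)\Big\}^2I_j^2 .
\]
We consider the full-curvature Wald interval and a score set obtained by test inversion in the manner of Fieller \cite{Fieller}:
\[
 \mathcal C_{\mathrm W}=\Big[\widehat p\pm z_{1-\alpha/2}\frac{\widehat\Omega(\widehat p)^{1/2}}{\widehat A\sqrt T}\Big],\qquad
 \mathcal C_{\mathrm S}=\big\{p\in(-1,1):T\widehat G_K(p)^2\leq z_{1-\alpha/2}^2\widehat\Omega(p)\big\}.
\]
The interval may be defined arbitrarily when $\widehat A\leq0$. Neither procedure requires knowledge of $\tau$.

\begin{theorem}[Uniform coverage]\label{thm:coverage}
For all $1\leq K<T$ and $1\leq\tau\leq T$,
\[
 \sup_{X\in\M_\tau}\big|\Prob(p^\star\in\mathcal C_{\mathrm S})-(1-\alpha)\big|
 \leq C\sqrt{\tau/T}\,\log^2(eT/\tau).
\]
Along every sequence $(T,K,\tau)$ with $\eta\to0$, the coverage of $\mathcal C_{\mathrm W}$ tends to $1-\alpha$ uniformly over $\M_\tau$.
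\end{theorem}
The proof is in Appendix~\ref{app:coverage}. The factor $B$ is absent from the first bound because the score statistic does not linearize the estimating equation.

\section{Discussion}
\subsection{Implications for timescale inference}
For a fixed regular process, the full-curvature variance of \cite{Sim} remains correct however quickly the window grows. The cost of a long window appears when the process is persistent. With $K$ proportional to $T$, uniform normal approximation requires a sample much longer than $\tau^{7/3}$, whereas a sample much longer than $\tau$ suffices for fixed $K$. In the intermediate range the score set keeps its level, although Proposition~\ref{prop:minimax} rules out uniformly precise estimation there.

\subsection{Limitations}
The uniform results assume Gaussianity and a mixture of nonnegative exponentials. Oscillatory and non-Gaussian processes receive only the pointwise limit of Theorem~\ref{thm:growing}, and $\widehat\Omega$ omits the fourth-cumulant term that a nonlinear process can contribute. The lower bound in Theorem~\ref{thm:main} concerns the estimator on its population scale; we do not determine the coverage of $\mathcal C_{\mathrm W}$ beyond the threshold. The score set is not shown to be an interval. The constants have not been evaluated, and no simulations are reported.

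\subsection{Conclusion}
The normal limit for exponential-ACF projection extends to every lag window. Over Gaussian multi-exponential processes its worst-case error is governed by \eqref{eq:rate}, which gives the threshold $\tau=o(T^{3/7})$ for the default window.

\begin{thebibliography}{99}\raggedright
\bibitem{Zeraati} Zeraati R, Engel TA, Levina A. A flexible Bayesian framework for unbiased estimation of timescales. Nat Comput Sci. 2022;2:193--204.
\bibitem{Sim} Sim Y. Residual curvature and Wald calibration in autocorrelation-based timescale estimation. arXiv:2611.22276; 2026.
\bibitem{Riegner} Riegner G, et al. Article on the estimation of fMRI timescale maps; 2026. Cited here through \cite{Sim}.
\bibitem{XiaoWu} Xiao H, Wu WB. Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423; 2011.
\bibitem{Bardet} Bardet JM, Doukhan P, Le\'on JR. Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. arXiv:math/0701739; 2007.
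\bibitem{BenHariz} Ben Hariz S, Bui DQ, Esstafa Y. Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642; 2026.
\bibitem{GP06} Giraitis L, Phillips PCB. Uniform limit theory for stationary autoregression. J Time Ser Anal. 2006;27:51--60.
\bibitem{GP12} Giraitis L, Phillips PCB. Mean and autocovariance function estimation near the boundary of stationarity. J Econometrics. 2012;169:166--178.
\bibitem{BergSong} Berg S, Song H. Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. arXiv:2207.12705; 2022.
\bibitem{Huber} Huber PJ. Robust estimation of a location parameter. Ann Math Stat. 1964;35:73--101.
\bibitem{Keenan} Keenan DM. Limiting behavior of functionals of higher-order sample cumulant spectra. Ann Stat. 1987;15:134--151.
\bibitem{Chiu} Chiu ST. Weighted least squares estimators on the frequency domain for the parameters of a time series. Ann Stat. 1988;16:1315--1326.
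\bibitem{Fieller} Fieller EC. Some problems in interval estimation. J R Stat Soc B. 1954;16:175--185.
\bibitem{LM} Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. Ann Stat. 2000;28:1302--1338.
\bibitem{Gordin} Gordin MI. The central limit theorem for stationary processes. Dokl Akad Nauk SSSR. 1969;188:739--741.
\bibitem{Janson} Janson S. Gaussian Hilbert Spaces. Cambridge University Press; 1997.
\end{thebibliography}

\appendix
\section{Curvature and quadratic-form estimates}
In the appendices $X\in\M_\tau$ has, without loss of generality, mean zero and variance one. Sums over $k$ run from $1$ to $K<T$ unless stated otherwise. A star denotes evaluation at $p^\star$.

\subsection{The normalized estimating equation}\label{app:weights}
The sequence $v_k=1-\rho_k$ is nondecreasing and concave, with $v_0=0$. For $-1/4\leq p<1$, define
\[
 \delta=1-h,\qquad D=N\delta=\sum_kkp^{k-1}(1-p^k),\qquad
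 d_k=\frac{kp^{k-1}}D,\qquad J=\sum_kd_kv_k,
\]
and let $\widehat J$ use $\widehat v_k=1-\widehat\rho_k$. Then
\begin{equation}\label{eq:J}
 S_K'=2D(J-1),\qquad \widehat S_K'=2D(\widehat J-1),\qquad J^\star=1,\qquad A=D^\star J'(p^\star).
\end{equation}
Also put
\[
 \ell=\frac1{1-p},\quad y=\log\ell,\quad \partial=\frac d{dy}=(1-p)\frac d{dp},\quad s=\partial J,\quad
 L=\max\{1,\min(K,\ell)\},
\]
and define the envelope $\bar d_k=\ell L^{-2}e^{-k/(6L)}$. It satisfies $\sum k\bar d_k\lesssim\ell$ and $\sum k^2\bar d_k\lesssim\ell^2$.

\begin{lemma}\label{lem:weights}
There is an absolute $p_0\in(0,1/4]$ such that, on $[-p_0,1)$,
\[
 N\asymp L^2,\qquad \delta\asymp L/\ell,\qquad
 J\asymp\sum_k\bar d_kv_k\asymp(\ell/L)v_{\lfloor L\rfloor}.
\]
For $i=0,1,2$ and points with $|y(p')-y(p)|\leq1$, we have $|\partial^id_k(p')|\lesssim\bar d_k(p)$. On $[-p_0,0]$, $s\gtrsim J$.
\end{lemma}
\begin{proof}
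Let $p\geq0$. Always $1-p^k\leq k/\ell$, while for $k\leq\ell$ we have $p^{k-1}\geq1/e$ and $1-p^k\gtrsim k/\ell$. Hence $N\asymp L^2$ and $D\asymp L^3/\ell$. Write $D=(1-p)\sum_{j=0}^{2K-2}\alpha_jp^j$, where $0\leq\alpha_j\leq(j+1)^2$. Since $|\partial^ip^j|\lesssim(1+j/\ell)^2e^{-j/\ell}$, we obtain $|\partial^iD|\lesssim D$ and then
\[
 |\partial^id_k|\lesssim\ell L^{-2}e^{-k/(2L)}.
\]
On $[-1/4,0]$ these bounds are immediate from $L=1$ and $D\geq N\geq1/2$. A unit change in $y$ changes $\ell$ and $L$ by a factor of at most $e$, which gives the envelope bound.

Concavity and monotonicity give $v_k\lesssim(1+k/L)v_{\lfloor L\rfloor}$ for all $k$, and $v_k\geq(k/L)v_{\lfloor L\rfloor}$ for $k\leq L$. These imply the estimates for $J$ when $p\geq0$. Finally, $J(0)=v_1$, and $s(0)$ equals $v_1$ if $K=1$ and $2v_2-v_1\geq v_1$ otherwise. On $[-1/4,0]$ the envelope gives $|s|+|\partial s|\lesssim v_1$. For small $p_0$ it follows that $J\asymp s\asymp v_1$ on $[-p_0,0]$.
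\end{proof}

\subsection{The slope near the target}
Let $\R=\{p\in[-p_0,1):|J(p)-1|\leq1/9\}$. For $p>0$, write $\theta=-\log p$ and $x=K\theta$. We call the set $\{p\geq1/2,\ x\geq1\}$ the \emph{plateau}. Let $\R_j$, $j\geq0$, be the part of $\R$ on the plateau with $2^j\leq x<2^{j+1}$.

\begin{lemma}\label{lem:slope}
On $\R$ we have $s\gtrsim1/B$ and $|\partial s|\lesssim Bs^2$. At points of $\R$ off the plateau, $s\asymp1$. Moreover, $\sum_j\sup_{\R_j}s^{-2}\lesssim B^2$, with empty blocks omitted.
\end{lemma}
\begin{proof}
Put $m=\sum w_kv_k$, so that $J=m/\delta$ and
\begin{equation}\label{eq:s}
 s=\frac{\partial m+J\,\partial h}\delta,\qquad
 \partial s=\frac{\partial^2m+J\,\partial^2h+2s\,\partial h}\delta .
\end{equation}
As in Proposition~\ref{prop:unique}, $\partial m\geq0$ for $p\geq0$. From \eqref{eq:n}, \eqref{eq:psi}, and $\partial=-(e^\theta-1)\,d/d\theta$,
\begin{equation}\label{eq:dh}
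 \partial h=\frac{e^\theta-1}\theta\,h\,\{\theta\tanh(\theta/2)+\psi(\theta)-\psi(2\theta)\},\qquad
 \psi(2\theta)\leq e^{-x/6}\psi(\theta).
\end{equation}

\emph{Off the plateau.} Lemma~\ref{lem:weights} gives $|s|+|\partial s|\lesssim1$ on $\R$. For $p\leq1/2$, that lemma and \eqref{eq:h} give $s\gtrsim1$. For $p\geq1/2$ and $x<1$, we have $\partial h\gtrsim e^{-x}(1-e^{-x/6})\gtrsim x\gtrsim\delta$, so again $s\gtrsim1$.

\emph{Derivatives on the plateau.} Here $K\geq2$, $L\asymp\ell\asymp1/\theta$, and $h\asymp\delta\asymp1$. Also $F(\theta)\geq1-2/e$, so $\psi(\theta)\asymp x^2e^{-x}$. By \eqref{eq:psi} and \eqref{eq:dh},
\begin{equation}\label{eq:hplateau}
 \partial h\asymp\theta^2+x^2e^{-x},\qquad |\partial^2h|\lesssim\theta^2+x^3e^{-x}.
\end{equation}
For $a=e^{-r}$, put $\varphi_r(\theta)=\sum w_ka^k=n(\theta+r)/n(\theta)$. Then $m=1-\int\varphi_r\,d\mu$, where the atom at zero contributes nothing to the integral.

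The function $W(t)=(\log n)''(t)$ is the variance of the law proportional to $ke^{-kt}$ on $\{1,\ldots,K\}$, and $-W'(t)$ is its third central moment. For $\theta\leq t\leq2$, this law has third moment $O(t^{-3})$ and largest atom $O(t)$. When $t$ is bounded away from zero, its first two atoms are bounded below. Hence $W\asymp t^{-2}$ and $|W'|\lesssim t^{-3}$ on $[\theta,2]$. For $t>2$, $W\asymp e^{-t}$ and $|W'|\lesssim e^{-t}$. Thus $|W'|\lesssim W/\theta$ on $[\theta,\infty)$, and $\int_\theta^\infty W\lesssim1/\theta$. Differentiating
\begin{equation}\label{eq:phi}
 \varphi_r'=\varphi_r\int_\theta^{\theta+r}W(t)\,dt
\end{equation}
gives $|\varphi_r''|\lesssim\varphi_r'/\theta$, and therefore $|\partial^2m|\lesssim\partial m$.

At a plateau point in $\R$,
\[
 \int\varphi_r\,d\mu=\sum w_k\rho_k=h-\delta(J-1)\geq\tfrac29-\tfrac19 .
\]
Since $w_k\lesssim1/L$ and $\sum\rho_k\leq\tau$, this forces $\tau\theta\gtrsim1$. Using $r\geq1/\tau$ in \eqref{eq:phi} now yields $\partial m\gtrsim1/(\tau\theta)$. By \eqref{eq:s},
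\begin{equation}\label{eq:splateau}
 s\gtrsim\theta^2+\frac1{\tau\theta}+x^2e^{-x},\qquad |\partial s|\lesssim s+x^3e^{-x}.
\end{equation}

\emph{The range $1\leq x\leq3\lambda$.} The middle term in the lower bound gives $x/s\lesssim\tau\lambda^2/K$. The other two give
\[
 \frac xs\lesssim\frac1{x(K^{-2}+e^{-x})}\lesssim\frac{K^2}\lambda ,
\]
as one sees by treating $x\geq\lambda/2$ and $x<\lambda/2$ separately. So $1/s\lesssim B/x$ and $|\partial s|\lesssim xs\lesssim Bs^2$. The dyadic sum of $B^2/x^2$ is $O(B^2)$.

\emph{The range $x>3\lambda$.} Now $x^3e^{-x}\lesssim x^2/K^2=\theta^2$, so $|\partial s|\lesssim s$. Also $1/s\lesssim\min(\theta^{-2},\tau\theta)$. The sum of the square of this bound over dyadic $\theta\geq3\lambda/K$ is at most $C\min(K^4/\lambda^4,\tau^{4/3})\lesssim B^2$. This proves all the assertions in this range.
\end{proof}

\subsection{Gaussian quadratic forms}
A quadratic form in a centered Gaussian vector can be written as $Q=\sum_i\varrho_i\chi_i^2$, with independent standard normal $\chi_i$. The quantity $\|Q\|_\op=\max|\varrho_i|$ is subadditive in $Q$. By the Berry--Esseen theorem for independent summands, the standardized form is within $C\|Q\|_\op/\sqrt{\Var Q}$ of $\Phi$ in Kolmogorov distance. If $Q\geq0$ and $0<\varepsilon\leq1$, then
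\begin{equation}\label{eq:conc}
 \Var Q\leq2\|Q\|_\op\E Q,\qquad
 \Prob(|Q-\E Q|>\varepsilon\E Q)\leq2\exp(-c\varepsilon^2\E Q/\|Q\|_\op);
\end{equation}
the second bound follows from \cite[Lemma~1]{LM}. For the sum of squares of a Gaussian vector, $\|Q\|_\op$ is the largest eigenvalue of the covariance matrix.

Normalize the spectrum as
\[
 f(\omega)=\sum_{j\in\mathbb Z}\rho_je^{ij\omega}=\int P_a(\omega)\,d\mu(a),\qquad
 P_a(\omega)=\frac{1-a^2}{|1-ae^{i\omega}|^2}.
\]
Let $\langle\cdot\rangle$ denote the average over $[-\pi,\pi]$. The function $f$ is even and nonincreasing on $[0,\pi]$, with $\langle f\rangle=1$; hence $f(\omega)\leq\pi/|\omega|$. Put $f_0=f(0)$, $\nu=\langle f^2\rangle=\sum_{j\in\mathbb Z}\rho_j^2$, and $\zeta_k=\sum_{j=0}^{k-1}\rho_j$. Then
\begin{equation}\label{eq:scales}
 1\leq\nu\leq f_0\lesssim\sqrt{\tau\nu}\lesssim\tau,\qquad
 \zeta_k\leq\min(k,2\tau v_k),\qquad (1-\cos k\omega)f(\omega)\leq4\zeta_k .
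\end{equation}
For the first chain, $\rho_{j+k}\leq e^{-k/\tau}\rho_j$ gives $f_0\lesssim\zeta_{\lceil\tau\rceil}$, and Cauchy--Schwarz applies. The second bound uses $\zeta_k=\int(1-a^k)/(1-a)\,d\mu$. The third follows from
\[
 |1-e^{ik\omega}|\leq|1-a^ke^{ik\omega}|+1-a^k\leq2\,\frac{1-a^k}{1-a}\,|1-ae^{i\omega}|.
\]

Define $Q_0=T\widehat\gamma_0$ and, for $1\leq k\leq K$,
\begin{equation}\label{eq:Qk}
 Q_k=T(\widehat\gamma_0-\widehat\gamma_k)
 =\frac12\sum_{t=k+1}^T(Y_t-Y_{t-k})^2
 +\frac12\Big(\sum_{t=1}^k+\sum_{t=T-k+1}^T\Big)(Y_t-\bar Y_T)^2 .
\end{equation}

\begin{lemma}\label{lem:forms}
For $\tau\leq T$ and $1\leq k\leq K$,
\begin{align*}
 \|Q_k\|_\op&\lesssim\zeta_k,& \E Q_k&=Tv_k+O(\zeta_k),& \Var Q_k&\lesssim Tv_k\zeta_k,\\
 \|Q_0\|_\op&\leq f_0,& \E Q_0&=T+O(f_0),& \Var Q_0&\lesssim Tf_0 .
\end{align*}
Consequently, $\xi_k=\widehat\gamma_0(\widehat v_k-v_k)=(Q_k-v_kQ_0)/T$ satisfies $\|\xi_k\|_2\lesssim v_k\sqrt{\tau/T}$.
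\end{lemma}
\begin{proof}
The increments in \eqref{eq:Qk} have spectrum $2(1-\cos k\omega)f\leq8\zeta_k$. The covariance matrix of $k$ consecutive observations has norm at most $2\zeta_k$. Both $\Var\bar Y_T$ and $\Cov(Y_t,\bar Y_T)$, $1\leq t\leq T$, lie between $0$ and $2\zeta_T/T\leq2\zeta_k/k$. These facts bound $\|Q_k\|_\op$ and give $\E Q_k=Tv_k+k\rho_k+O(\zeta_k)$, where $k\rho_k\leq\zeta_k$. The norm and mean of $Q_0=\sum Y_t^2-T\bar Y_T^2$ are bounded directly. The rest follows from \eqref{eq:conc} and \eqref{eq:scales}.
\end{proof}

\subsection{The score and its long-run variance}
Set
\[
 Z(p)=\sum_kd_k(p)Q_k-Q_0=T\widehat\gamma_0\{\widehat J(p)-1\},\qquad
 g_p(\omega)=\sum_kd_k(p)(1-\cos k\omega).
\]
Write $g=g_{p^\star}$, $\sigma_p^2=\Var Z(p)/T$, and $\sigma^2=\Omega/(D^\star)^2$. The Gaussian spectral formula for $\Omega$ \cite[Appendix~A.2]{Sim} becomes $\sigma^2=2\langle(g-1)^2f^2\rangle$.

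\begin{lemma}\label{lem:score}
We have $\ell^\star\lesssim\nu\asymp\sigma^2$. If $\tau/T$ and $|y-y^\star|$ are below a small absolute constant, then
\begin{gather}
 |\sigma_p/\sigma-1|\lesssim\sqrt{\tau/T}+\sqrt{\ell^\star/\nu}\,|y-y^\star|,\label{eq:sigma}\\
 \sup_z\Big|\Prob\big[Z(p)-T\{J(p)-1\}\leq z\sigma_p\sqrt T\big]-\Phi(z)\Big|\lesssim\sqrt{\tau/T}.\label{eq:be}
\end{gather}
\end{lemma}
\begin{proof}
\emph{The target scale.} The bound $\ell^\star\lesssim\nu$ is trivial for $p^\star<1/2$, so let $p^\star\geq1/2$. If $K\geq\ell^\star$, Cauchy--Schwarz gives $2/9\leq h^\star=\sum w_k^\star\rho_k\lesssim\sqrt{\nu/\ell^\star}$. If $K<\ell^\star$, the first-order condition gives some $j\leq K$ with $\rho_j\geq(p^\star)^j$. By Jensen's inequality, $\rho_k\geq\rho_j^{k/j}\geq(p^\star)^k$ for all $k\geq j$. Hence $\nu\geq\sum_{k\geq K}(p^\star)^{2k}\gtrsim\ell^\star$.

\emph{The size of $\sigma$.} By \eqref{eq:scales}, $0\leq gf\lesssim\sum kd_k^\star\lesssim\ell^\star$. Since $\langle gf\rangle=J^\star=1$, we get $\sigma^2\lesssim\ell^\star+\nu\lesssim\nu$.

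Conversely, $g(\omega)\lesssim(\ell^\star\omega)^2$, so $g\leq1/2$ for $|\omega|\leq c/\ell^\star$. The bound $f\leq\pi/|\omega|$ shows that, for large $C$, the frequencies $|\omega|>C/\ell^\star$ contribute at most $\nu/2$ to $\langle f^2\rangle$. Monotonicity of $f$ then shows that $|\omega|\leq c/\ell^\star$ contributes at least $c\nu/(2C)$. Thus $\sigma^2\gtrsim\nu$, and
\begin{equation}\label{eq:f0}
 f_0/(\sigma\sqrt T)\lesssim\sqrt{\tau/T}.
\end{equation}

\emph{The finite-sample variance.} Let $U_t=\frac12\sum_kd_k^\star(Y_t-Y_{t-k})^2-Y_t^2$. It has mean zero and differs from $-u_t/D^\star$ by a telescoping term, so its long-run variance is $\sigma^2$. By \eqref{eq:Qk},
\[
 \Big\|Z(p^\star)-\sum_{t=1}^TU_t\Big\|_2\lesssim\sum_kkd_k^\star+f_0\lesssim f_0 .
\]
Realize the process using independent isonormal Gaussian processes $\mathcal W_t$ on $L^2(\mu)$:
\begin{equation}\label{eq:latent}
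 Y_t=Y_t[1],\qquad Y_t[\chi]=\sum_{j\geq0}\mathcal W_{t-j}\big(\chi(a)a^j\sqrt{1-a^2}\big),\qquad
 \E|Y_t[\chi]|^2=\int|\chi|^2d\mu .
\end{equation}
Let $\mathcal F_t$ be generated by $\mathcal W_j$, $j\leq t$. For a centered Gaussian variable $V$ in this system,
\[
 \|\E(V^2-\E V^2\mid\mathcal F_0)\|_2=\sqrt2\,\Var\E(V\mid\mathcal F_0).
\]
The variance on the right is $\rho_{2t}$ for $V=Y_t$, $t\geq1$. For $V=Y_t-Y_{t-k}$ it is at most $2$ when $t<k$. For $t\geq k$ it equals $\int(1-a^k)^2a^{2(t-k)}d\mu$, whose sum over $t\geq k$ is at most $k$. Therefore $\sum_{t\geq1}\|\E(U_t\mid\mathcal F_0)\|_2\lesssim\ell^\star+f_0\lesssim f_0$.

We now use Gordin's decomposition \cite{Gordin}. With $H_t=\sum_{j>t}\E(U_j\mid\mathcal F_t)$, the variables $U_t+H_t-H_{t-1}$ are stationary martingale differences. Their variance must be the long-run variance $\sigma^2$. Since $\|H_t\|_2\lesssim f_0$, we obtain $\sigma_{p^\star}\sqrt T=\sigma\sqrt T+O(f_0)$.

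\emph{Nearby parameters.} For $p$ in the stated range, Lemmas~\ref{lem:weights} and~\ref{lem:forms} and Cauchy--Schwarz give
\[
 \sqrt{\Var\partial Z(p)}\lesssim\sum_k\bar d_k^\star\sqrt{Tv_kk}\lesssim\sqrt{T\ell^\star}.
\]
Integrating in $y$ and using \eqref{eq:f0} proves \eqref{eq:sigma}. The same lemmas give $\|Z(p)\|_\op\lesssim f_0$ and $\E Z(p)=T\{J(p)-1\}+O(f_0)$. The Berry--Esseen bound for quadratic forms and \eqref{eq:f0} now prove \eqref{eq:be}.
\end{proof}

\subsection{Uniqueness of the sample root}
\begin{lemma}\label{lem:root}
Suppose $\eta$ is below a small absolute constant. Outside an event of probability $O(\eta^2)$, we have $\widehat p\in(-p_0,1)$ and, for every $p\in[-p_0,1)$,
\[
 \widehat p\leq p\quad\Longleftrightarrow\quad Z(p)\geq0 .
\]
\end{lemma}
\begin{proof}
Fix a small absolute $\varepsilon<p_0/4$. By \eqref{eq:conc} and Lemma~\ref{lem:forms}, the event
\[
 \mathcal E=\Big\{\widehat\gamma_0\geq\tfrac12,\ \max_{k\leq K}|\widehat v_k/v_k-1|\leq\varepsilon\Big\}
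\]
has $\Prob(\mathcal E^c)\lesssim Ke^{-cT/\tau}$. We claim that $T/(\tau\lambda)$ is as large as desired when $\eta$ is small. If $B\geq\lambda$, this follows from $T/\tau=B^2/\eta^2$. Otherwise $\tau^{2/3}<\lambda\leq\log(eT)$, because $K^2/\lambda\geq\lambda$, and the claim follows from $T\geq\eta^{-2}$. Hence $\Prob(\mathcal E^c)\lesssim\tau/T\leq\eta^2$.

On $\mathcal E$, \eqref{eq:geom} and \eqref{eq:negative} give $\widehat S_K(-t)\geq(1-4\varepsilon/t)\sum t^{2k}>0$ for $4\varepsilon<t\leq1$. Also $\widehat S_K'(1)=2\sum k\widehat v_k>0$. So $\widehat p$ lies in $(-p_0,1)$ and solves $\widehat J=1$. Lemma~\ref{lem:weights} gives $|\widehat J-J|+|\partial\widehat J-s|\lesssim\varepsilon J$. Every solution of $\widehat J=1$ therefore belongs to $\R$, and $\partial\widehat J>0$ on $\R$ off the plateau.

On a block $\R_j$, $y$ varies by at most $\log2$. Using the envelope at any point of the block, on $\mathcal E$ we have
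\[
 \sup_{\R_j}|\partial\widehat J-s|\lesssim\sum_k\bar d_k|\xi_k| .
\]
The right side has $L^2$ norm $O(\sqrt{\tau/T})$. By Chebyshev's inequality and Lemma~\ref{lem:slope}, the probability that $\mathcal E$ occurs and $\partial\widehat J\leq0$ somewhere in $\bigcup_j\R_j$ is at most
\[
 C\frac\tau T\sum_j\sup_{\R_j}s^{-2}\lesssim\eta^2 .
\]
Outside these events, $\widehat J-1$ has positive derivative at each of its zeros. It therefore has exactly one zero, and changes sign there from negative to positive.
\end{proof}

\section{Proofs of the uniform results}
\subsection{The upper bound}\label{app:upper}
We may assume $\eta$ is small. Put $\kappa=\sigma/\sqrt T$, so that $\kappa\lesssim\sqrt{\tau/T}$ and $\kappa B\lesssim\eta$. By \eqref{eq:J}, the standardized estimator is at most $z$ exactly when
\[
 \widehat p\leq p_z:=p^\star+\frac{\kappa z}{s^\star\ell^\star}.
\]
Let $|z|\leq c/\eta$ with $c$ small. Since $1/s^\star\lesssim B$,
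\begin{equation}\label{eq:yz}
 y(p_z)-y^\star=-\log(1-\kappa z/s^\star)=\frac{\kappa z}{s^\star}\{1+O(\eta|z|)\}=O(\eta|z|).
\end{equation}
Lemma~\ref{lem:slope} gives $|\partial(1/s)|\lesssim B$ on $\R$. As long as the segment from $p^\star$ to $p_z$ stays in $\R$, we thus have
\begin{equation}\label{eq:stable}
 |s^\star/s-1|\lesssim B\kappa|z|\lesssim\eta|z|,
\end{equation}
and $|J-1|\lesssim\kappa|z|\lesssim\eta|z|$. For small $c$, continuity shows that the segment cannot leave $\R$. Integration gives $J(p_z)-1=\kappa z\{1+O(\eta|z|)\}$.

Lemmas~\ref{lem:score} and~\ref{lem:root} imply
\begin{equation}\label{eq:master}
 \Prob(\widehat p\leq p_z)=\Phi\Big(\frac{J(p_z)-1}\kappa\cdot\frac\sigma{\sigma_{p_z}}\Big)+O\big(\sqrt{\tau/T}+\eta^2\big).
\end{equation}
By \eqref{eq:sigma}, the argument of $\Phi$ is $z\{1+O(\eta+\eta|z|)\}$, and the factor in braces lies in $[1/2,2]$. So \eqref{eq:master} equals $\Phi(z)+O(\eta)$. Monotonicity extends the bound to $|z|>c/\eta$, since $\Phi(-c/\eta)\lesssim\eta$. \qed

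\subsection{The lower bound}\label{app:lower}
First let $K$ and $\tau$ exceed a large absolute constant $C_1$, and let $\eta$ be at most a small absolute constant $\eta_0$. Put $r=1/\tau$ and take $\rho_k=\beta e^{-rk}$ for $k\geq1$. Define
\[
 \Lambda(\theta)=\log(h/\varphi_r)=\log n(2\theta)-\log n(\theta+r).
\]
Any plateau point with $\theta^\star\geq r$ is the target for $\beta=e^{\Lambda(\theta^\star)}\in[2/9,1]$. For this process $\nu\asymp\tau$, so $\kappa B\asymp\eta$, and
\begin{equation}\label{eq:JLambda}
 J-1=\frac h{1-h}\big\{1-e^{-(\Lambda-\Lambda^\star)}\big\}.
\end{equation}
Equations \eqref{eq:s}, \eqref{eq:hplateau}, and \eqref{eq:phi} give, on the whole plateau and for any $\beta\in(0,1]$,
\begin{equation}\label{eq:supper}
 s+\theta|\Lambda'|\lesssim\theta^2+r/\theta+x^2e^{-x}.
\end{equation}
By \eqref{eq:splateau}, $s$ has exactly this order at plateau points in $\R$.

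Next, $\Lambda''=4W(2\theta)-W(\theta+r)$, and \eqref{eq:n} gives $W(t)=2t^{-2}+O(1)+(\log F)''(t)$ for $t\leq2$. If also $Kt\geq2$, then
\[
 -(\log F)''(t)=\frac{F'}F\Big(K-\frac1{e^t-1}+\frac{F'}F\Big)\asymp K^3te^{-Kt}.
\]
When $x$ is large and $r\leq\theta/2$, the value at $\theta+r$ dominates four times the value at $2\theta$ by a factor of at least two. Hence
\begin{equation}\label{eq:convex}
 \theta^2\Lambda''\geq c\big(r/\theta+x^3e^{-x-Kr}\big)-C\theta^2 .
\end{equation}
We now choose $\theta^\star$ so that
\begin{equation}\label{eq:goal}
 \theta^2\Lambda''\gtrsim B(s^\star)^2\quad\text{on }[p^\star,p_1],
\end{equation}
where $p_1$ is $p_z$ at $z=1$. On this interval $|\theta/\theta^\star-1|\lesssim\kappa/s^\star\lesssim\eta$, by \eqref{eq:yz}.

\emph{Case 1: $K>\tau^{1/3}\lambda^2$.} Then $B\asymp\tau^{2/3}$. Take $\theta^\star=c_1\tau^{-1/3}$, with the absolute constant $c_1$ so small that $cr/\theta\geq2C\theta^2$ in \eqref{eq:convex} for $\theta\leq2\theta^\star$. For $\theta\asymp\theta^\star$ we have $x\gtrsim\lambda^2\gtrsim\log^2\tau$, so $x^2e^{-x}\lesssim1/\tau$. Thus $s^\star\asymp\tau^{-2/3}$ and $\theta^2\Lambda''\gtrsim\tau^{-2/3}$, which is \eqref{eq:goal}.

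\emph{Case 2: $K\leq\tau^{1/3}\lambda^2$.} For large $K$ this implies $K^2\leq\tau$, and so $Kr\leq1$. By the intermediate value theorem, the equation
\[
 x^2e^{-x}=\frac{x^2}{K^2}+\frac K{\tau x}
\]
has a solution $x^\star\in(\frac12\log K,2\log K)$. Take $\theta^\star=x^\star/K$. Then $s^\star\asymp(x^\star)^2e^{-x^\star}$ and
\[
 x^\star/s^\star\asymp\min(K^2/\lambda,\tau\lambda^2/K)\asymp B .
\]
On $[p^\star,p_1]$, $|x-x^\star|\lesssim x^\star\kappa/s^\star\lesssim\eta$. Since $\theta^2\lesssim s^\star$ and $x^\star$ is large, \eqref{eq:convex} gives $\theta^2\Lambda''\gtrsim x^\star s^\star$, which is \eqref{eq:goal}.

In both cases $\theta^\star$, $\ell^\star/\nu$, and $1/B$ can be made arbitrarily small by increasing $C_1$. Regard $\Lambda$ as a function of $p$. Its first derivative at $p^\star$ has order $s^\star\ell^\star$, by \eqref{eq:JLambda}. Its second derivative is $(\Lambda''+\Lambda')/p^2$, which is $\gtrsim B(s^\star\ell^\star)^2$ on $[p^\star,p_1]$ by \eqref{eq:supper} and \eqref{eq:goal}. On the same interval $|J-1|\lesssim\kappa$, and $|h-h^\star|\lesssim\kappa$ because $0\leq\partial h\lesssim s$. Taylor's theorem in \eqref{eq:JLambda} therefore gives
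\[
 \frac{J(p_1)-1}\kappa
 =\{1+O(\kappa)\}\frac{\Lambda|_{p_1}-\Lambda^\star}{(d\Lambda/dp)^\star(p_1-p^\star)}
 \geq1+cB\kappa-C\kappa .
\]
Insert this into \eqref{eq:master}, and use \eqref{eq:sigma} and $\sqrt{\tau/T}=\eta/B$:
\[
 \Prob(\widehat p\leq p_1)-\Phi(1)\geq c\eta-C\eta\big(B^{-1}+\sqrt{\ell^\star/\nu}+\eta\big)\gtrsim\eta .
\]

It remains to treat $\eta>\eta_0$. At $\tau=C_1$ we have $\eta\lesssim T^{-1/2}$. This is below $\eta_0$ when $T>K\geq C_0$ and $C_0\geq C_1$ is large enough. By continuity, some $\tau'\in[C_1,\tau]$ has $\eta=\eta_0$. Since $\M_{\tau'}\subseteq\M_\tau$, it follows that $\Delta(T,K,\tau)\gtrsim\eta_0$. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}
The upper bound follows from Theorem~\ref{thm:main} and \eqref{eq:yz}, as $B\asymp\tau^{2/3}$.

For the lower bound we use Le Cam's two-point method. The first process is that of Case~1, a sum of white noise and an independent AR(1) process with coefficient $a_0=e^{-r}$. Its weight $\beta_0=h^\star/\varphi_r(\theta^\star)$ tends to $1/4$ as $\tau\to\infty$, so $\beta_0\in[2/9,1/2]$. Let
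\[
 t=c_2\min\big(\sqrt{\tau/T},\tau^{-2/3}\big).
\]
The second process has coefficient $a_1=e^{-r(1+t)}$, with the same innovation variance and the same noise variance. It also lies in $\M_\tau$. Its AR(1) variance is smaller by the factor $(1-a_0^2)/(1-a_1^2)\in[1-Ct,1-ct]$, so its weight satisfies $\beta_1\leq\beta_0-ct$.

Since $\varphi_{r(1+t)}\leq\varphi_r$, the function $J$ of the second process exceeds $1+ct$ at the first target. By \eqref{eq:supper}, its slope is $O(\tau^{-2/3})$ for $\theta\in[\theta^\star,2\theta^\star]$. The two targets are therefore separated in $y$ by at least $c\min(1,t\tau^{2/3})$.

Adding independent noise with a common law cannot increase Kullback--Leibler divergence. The divergence between the observed laws is thus at most that between the two stationary AR(1) samples, which is
\[
 O(t^2)+\frac{(T-1)(a_0-a_1)^2}{2(1-a_0^2)}\lesssim t^2+\frac{Tt^2}\tau\lesssim c_2^2 .
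\]
For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator then misses the target by at least half the separation with probability at least $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:coverage}}\label{app:coverage}
We may assume $\tau/T$ is small. Define
\[
 \widehat\sigma^2(p)=\frac1T\sum_{j=1}^{T-1}\{g_p(\omega_j)-1\}^2I_j^2 .
\]
Then $\widehat\Omega=D^2\widehat\sigma^2/\widehat\gamma_0^2$ and $\sqrt T\,\widehat G_K/\widehat\Omega^{1/2}=-Z/(\widehat\sigma\sqrt T)$. We first show that
\begin{equation}\label{eq:varest}
 \|\widehat\sigma^2(p^\star)/\sigma^2-1\|_2\lesssim\sqrt{\tau/T}.
\end{equation}

\emph{The Riemann sum.} Put $\Psi=(g-1)f$. From the proof of Lemma~\ref{lem:score}, $\sup|\Psi|\lesssim f_0$ and $\langle\Psi^2\rangle\asymp\nu$. Since $|P_a'|\leq2P_a/(1-a)$, we have $|f'|\lesssim\tau f$. Cauchy--Schwarz gives $(g')^2\leq2g\sum k^2d_k^\star\lesssim(\ell^\star)^2g$, so $\langle(g'f)^2\rangle\lesssim(\ell^\star)^3\lesssim\tau^2\nu$. Hence $\langle(\Psi')^2\rangle\lesssim\tau^2\nu$, and the total variation of $\Psi^2$ is $O(\tau\nu)$. Therefore
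\begin{equation}\label{eq:riemann}
 \frac2T\sum_{j=1}^{T-1}\Psi(\omega_j)^2=\sigma^2+O(\tau\nu/T).
\end{equation}

\emph{Periodogram leakage.} In \eqref{eq:latent}, $Y_t[\chi]-Y_{t-1}[a\chi]=\mathcal W_t(\chi\sqrt{1-a^2})$. Take $\chi_j=(1-ae^{-i\omega_j})^{-1}$, multiply by $e^{-it\omega_j}$, and sum:
\[
 \sum_{t=1}^TY_te^{-it\omega_j}
 =\sum_{t=1}^Te^{-it\omega_j}\mathcal W_t\big(\chi_j\sqrt{1-a^2}\big)
 +e^{-i\omega_j}\big(Y_0[a\chi_j]-Y_T[a\chi_j]\big).
\]
The last term has variance at most $4\int|\chi_j|^2d\mu\lesssim\tau f(\omega_j)$. Let $I_j^\circ$ be $T^{-1}$ times the squared modulus of the first term on the right. By H\"older's inequality and Gaussian moment bounds,
\[
 \|I_j^2-(I_j^\circ)^2\|_2\lesssim f(\omega_j)^2\sqrt{\tau/T}.
\]
By \eqref{eq:riemann}, replacing $I_j$ with $I_j^\circ$ changes $\widehat\sigma^2(p^\star)$ by $O(\nu\sqrt{\tau/T})$ in $L^2$.

The ratios $I_j^\circ/f(\omega_j)$, $0<j\leq T/2$, are independent, and $I^\circ_{T-j}=I_j^\circ$. They are standard exponential, except for a $\chi^2_1$ variable at $j=T/2$. The modified estimator thus has mean $\sigma^2+O(\tau\nu/T)$. Its variance is at most $CT^{-2}\sum_j\Psi(\omega_j)^4\lesssim f_0^2\nu/T\lesssim\tau\nu^2/T$. This proves \eqref{eq:varest}.

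\emph{The score set.} A Gaussian polynomial $V$ of degree at most four satisfies $\|V\|_m\leq Cm^2\|V\|_2$ for $m\geq2$, by hypercontractivity \cite[Chapter~5]{Janson}. Apply this to \eqref{eq:varest} with $m=\log(eT/\tau)$. Markov's inequality gives
\[
 |\widehat\sigma(p^\star)/\sigma-1|\lesssim\sqrt{\tau/T}\log^2(eT/\tau)
\]
outside an event of probability at most $\tau/T$. Together with \eqref{eq:sigma} and \eqref{eq:be} at $p^\star$, this proves the first assertion.

\emph{The Wald interval.} Consider any sequence of processes in $\M_\tau$ with $\eta\to0$. With probability tending to one, $\widehat J(\widehat p)=1$, and then
\begin{equation}\label{eq:ratio}
 \frac{\widehat A/\widehat\Omega(\widehat p)^{1/2}}{A/\Omega^{1/2}}
 =\widehat\gamma_0\cdot\frac{\ell(\widehat p)}{\ell^\star}\cdot
 \frac{\partial\widehat J(\widehat p)}{s^\star}\cdot\frac\sigma{\widehat\sigma(\widehat p)} .
\end{equation}
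Theorem~\ref{thm:main}, \eqref{eq:yz}, and \eqref{eq:stable} give $y(\widehat p)-y^\star\to_p0$ and $s(\widehat p)/s^\star\to_p1$. Also $\widehat\gamma_0\to_p1$. For $|y-y^\star|\leq c$,
\[
 |\partial\widehat J-s|\lesssim\widehat\gamma_0^{-1}\sum_k\bar d_k^\star|\xi_k|=O_p(\sqrt{\tau/T})=o_p(s^\star).
\]
So the first three factors in \eqref{eq:ratio} tend to one.

For the last factor, let $\bar g(\omega)=\sum_k\bar d_k^\star(1-\cos k\omega)$. The triangle inequality gives, for $|y-y^\star|\leq c$,
\[
 |\widehat\sigma(p)-\widehat\sigma(p^\star)|^2\lesssim|y-y^\star|^2\,\frac1T\sum_j\bar g(\omega_j)^2I_j^2 .
\]
We have $\E I_j^2\lesssim f(\omega_j)^2$ and $\bar gf\lesssim\ell^\star$. Summing the aliased autocovariances gives
\[
 \frac1T\sum_j(1-\cos k\omega_j)f(\omega_j)=\int\frac{(1-a^k)(1-a^{T-k})}{1-a^T}\,d\mu\leq v_k .
\]
Hence $T^{-1}\sum_j\bar g(\omega_j)^2\E I_j^2\lesssim\ell^\star\sum_k\bar d_k^\star v_k\lesssim\sigma^2$. With \eqref{eq:varest}, this yields $\widehat\sigma(\widehat p)/\sigma\to_p1$. The ratio \eqref{eq:ratio} therefore tends to one, and Theorem~\ref{thm:main} with Slutsky's lemma gives limiting coverage $1-\alpha$. Because the sequence of processes was arbitrary, the convergence is uniform. \qed

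\end{document}
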